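# Anomaly Bounds for General Purpose Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning machine is *general purpose* if, on every computable function $f$, almost all of its conjectures compute finite variants of $f$. Harrington showed that such machines exist. Call a function $g$ an *anomaly bound* if some machine, using no oracle, makes at most $g(n)$ mistakes in its $n$-th conjecture, for every computable $f$ and almost all $n$. Case, Chen and Jain proved that no anomaly bound is computable. The bounds for Harrington's own machine are exactly the functions that dominate all computable functions. We study the gap between these two facts.

On the positive side, there is an anomaly bound that is computable from a superlow set and equals $0$ on a set of upper density $1$. No bound equals $0$ on a set of positive lower density. Anomaly bounds are closed under minimum and under computable slowdown, and no single machine attains them all.

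On the negative side, the lower bound of Case, Chen and Jain extends far beyond the computable functions. Among random sets we determine exactly how far: a Martin-Löf random set computes an anomaly bound if and only if it is high or is not weakly 2-random. Hence a non-high Martin-Löf random set computes an anomaly bound exactly when it computes a noncomputable r.e. set, although none of the r.e. sets below it computes such a bound.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a machine reads the values $f(0),f(1),\ldots$ of an unknown computable function and proposes a program after each of them. No machine proposes almost always correct programs on every computable function. Harrington discovered that the situation changes if each program may be wrong at finitely many arguments, called its *anomalies* [CS83]. One machine then succeeds on all computable functions. Case, Chen and Jain [CCJ01] call such machines *general purpose* and ask what this generality costs.

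Their first answer concerns the number of anomalies [CCJ01, Theorem 4]. For every general purpose machine and every computable $g$, there is a computable $f$ on which the $n$-th conjecture has more than $g(n)$ anomalies for infinitely many $n$. We ask for which other functions $g$ this remains true. The exceptions are the *anomaly bounds*.

Harrington's machine has as its bounds exactly the *dominant* functions, those that eventually exceed each computable function (Proposition 3 in Section 2 below). One might therefore expect that every anomaly bound is dominant, or at least computes a dominant function. Both expectations are false. We construct a general purpose machine with a bound of superlow degree that vanishes on a set $Z$ of upper density $1$ (Corollary 12 in Section 5). On every computable function, this machine is exactly right at almost all times in the one set $Z$. Upper density $1$ cannot be replaced by positive lower density (Corollary 9 in Section 4).

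There is no best bound. The minimum of two anomaly bounds is an anomaly bound, and so is the result of applying to a bound any computable, nondecreasing, unbounded function, however slowly it grows (Corollary 5 in Section 3). There is no best machine either (Corollary 13 in Section 5).

Nevertheless, the lower bound of [CCJ01] can be strengthened considerably. It holds for every $g$ that is not high and computes no diagonally nonrecursive function (Corollary 10 in Section 4). That criterion says nothing about random sets, all of which compute diagonally nonrecursive functions. Our main result settles their case (Theorem 19 in Section 6):

> A Martin-Löf random set computes an anomaly bound iff it is high or is not weakly 2-random.

The closest earlier work, apart from [CCJ01], concerns learners with oracles. Adleman and Blum [AB91] showed that an oracle permits convergence to a single correct program on every computable function iff it is high. Fortnow et al. [FGJ+94] constructed a low oracle that permits almost always correct conjectures on every computable function. Among r.e. oracles, only the high ones permit this [FGJ+94, KS96]. Our machines have no oracle, and the noncomputable function $g$ only measures their performance. Every anomaly bound is an oracle of the kind considered in [FGJ+94] (see the end of Section 3), so our example strengthens their existence theorem.

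Gao, Stephan and Zilles [GSZ15] constructed a general purpose machine that is exactly right infinitely often on each computable function. Their theorem allows these times to depend on the function.

## 2 Notation and Preliminaries

We mostly follow the notation of [CCJ01]. For computability and randomness see [Nie09].

$N$ is the set of natural numbers, and $[n,x]$ and $[a,b)$ are intervals in $N$. "Almost all" means all but finitely many. We put $\max\emptyset=0$, and $\langle\cdots\rangle$ is a computable bijective coding of tuples of a given length. The upper and lower densities of $Z\subseteq N$ are the limit superior and limit inferior of $\mathrm{card}(Z\cap[0,n))/n$.

$\mathcal R$ is the class of total computable functions. We fix an acceptable programming system $\varphi$ with a Blum complexity measure $\Phi$. The function $\varphi_{i,s}$ is the restriction of $\varphi_i$ to those $x<s$ with $\Phi_i(x)\le s$. We write $f[n]$ for the restriction of $f$ to $[0,n)$, also viewed as a finite sequence. If $\varphi_q$ is total, then
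$$T_q(k)=\min\{s\mid \varphi_q[k]\subseteq\varphi_{q,s}\}$$
is a computable function of $k$.

A function $g$ is *dominant* if, for each $t\in\mathcal R$, we have $g(n)\ge t(n)$ for almost all $n$. A set $X$ is *high* if $\emptyset''\le_T X'$, and *superlow* if $X'\le_{tt}\emptyset'$. Superlow sets are $\Delta^0_2$ and are not high. A total function $d$ is *diagonally nonrecursive* (DNR) if $d(e)\ne\varphi_e(e)$ for all $e$.

We regard sets as points of Cantor space, with the uniform measure $\mu$. A *Solovay test* is a uniformly $\Sigma^0_1$ sequence of classes whose measures have a finite sum. A set is *Martin-Löf random* if it belongs to only finitely many members of each Solovay test. It is *weakly 2-random* if it belongs to no null $\Pi^0_2$ class. Weakly 2-random sets are Martin-Löf random.

We use the following known results.

**Theorem 1**

(a) [Mar66] *A set is high iff it computes a dominant function.*

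(b) (See [Nie09].) *There is a superlow Martin-Löf random set.*

(c) ([Rup10, KMS11]; see [BBNN14, Section 3.2 and Theorem 4.2].) *Suppose that nowhere dense classes $\mathcal C_0,\mathcal C_1,\ldots$ are uniformly $\Pi^0_1$ relative to $X$, and that their union contains every computable set. Then $X$ is high or computes a DNR function.*

(d) (Arslanov; see [Nie09, Theorem 4.1.11].) *An r.e. set that computes a DNR function is Turing complete.*

(e) ([DNWY06], and Hirschfeldt and Miller; see [Nie09, Section 5.3].) *A Martin-Löf random set fails to be weakly 2-random iff it computes a noncomputable r.e. set.*

### 2.1 Machines and Their Bounds

A *machine* $\mathbf M$ is a total computable map from finite sequences of natural numbers to programs. An *anomaly* of a program $p$ for a total function $f$ is an argument at which $\varphi_p$ is undefined or differs from $f$.

**Definition 2** Let $g:N\to N$.

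(a) [CS83, CCJ01] $\mathbf M$ is *general purpose* if, for every $f\in\mathcal R$ and almost all $n$, the program $\mathbf M(f[n])$ has finitely many anomalies for $f$.

(b) $g$ is a *bound for* $\mathbf M$ if, for every $f\in\mathcal R$ and almost all $n$, the program $\mathbf M(f[n])$ has at most $g(n)$ anomalies for $f$.

(c) $g$ is an *anomaly bound* if it is a bound for some machine.

The finitely many exceptional $n$ may depend on $f$. Since $\mathcal R$ is countable, a machine is general purpose iff it has a bound.

We take Harrington's machine $\mathbf H$ in the following form. On input $x$, the program $\mathbf H(\sigma)$ finds the least $i\le|\sigma|$ with $\sigma\subseteq\varphi_{i,x}$ and computes $\varphi_i(x)$. If there is no such $i$, it outputs $0$.

**Proposition 3** *The bounds for $\mathbf H$ are exactly the dominant functions.*

PROOF. Let $q$ be the least program for $f\in\mathcal R$. For large $n$ we have $q\le n$, and no $\varphi_i$ with $i<q$ extends $f[n]$. All anomalies of $\mathbf H(f[n])$ then lie below $T_q(n)$. So every dominant function is a bound.

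Conversely, let $t\in\mathcal R$. Let $f(m)$ be the least positive number different from every defined value $\varphi_{i,t(m+1)}(m)$ with $i\le m+1$. Then $f\in\mathcal R$. For $n\ge1$ and $x\le t(n)$, the program $\mathbf H(f[n])$ outputs $0\ne f(x)$. So every bound for $\mathbf H$ eventually exceeds $t$. $\square$

## 3 Every Bound Can Be Improved

The next theorem turns bounds on the number of anomalies into much smaller bounds on their positions. It uses the familiar device of storing each value of a function infinitely often.

**Theorem 4** *Suppose $g_1,g_2$ are anomaly bounds, $h,t\in\mathcal R$, and $\lim_n h(n)=\infty$. Then there is a machine $\mathbf M$ with the following property. For every $f\in\mathcal R$ and almost all $n$, the function $\varphi_{\mathbf M(f[n])}$ is total, and each of its anomalies $x$ satisfies*
$$x\ge n\qquad\text{and}\qquad t(x)<\min\{g_1(h(n)),\,g_2(h(n))\}.$$

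PROOF. Let $g_l$ be a bound for $\mathbf M_l$, for $l=1,2$. Put $u(x)=\max\{h(m)\mid m\le x\}$, and define
$$\hat f(\langle x,v,k\rangle)=\begin{cases}1,&\text{if }\langle x,v,k\rangle\ge u(x)\text{ and }f(x)=v;\\0,&\text{otherwise.}\end{cases}$$
If $u(x)\le\langle x,v,k\rangle<h(n)$, then $x<n$. Hence $\hat f[h(n)]$ can be computed from $f[n]$. Define $\mathbf M(f[n])$ as follows.

$\varphi_{\mathbf M(f[n])}(x)$

1. If $x<n$, output $f(x)$ and halt.
2. Let $p_l=\mathbf M_l(\hat f[h(n)])$, for $l=1,2$.
3. Search for $v$ such that each of $\varphi_{p_1},\varphi_{p_2}$ takes the value $1$ at more than $t(x)$ arguments of the form $\langle x,v,k\rangle\ge u(x)$.
4. Output the first $v$ found.

End

Let $f\in\mathcal R$. Then $\hat f\in\mathcal R$. So, for almost all $n$, each $p_l$ has at most $g_l(h(n))$ anomalies for $\hat f$. For such $n$ the search ends, because $v=f(x)$ qualifies. If it returns $v\ne f(x)$, then each $p_l$ has more than $t(x)$ anomalies for $\hat f$. Hence $t(x)<g_l(h(n))$ for $l=1,2$. $\square$

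**Corollary 5** *If $g$ and $g'$ are anomaly bounds, then so are the following.*

(a) $\min(g,g')$.

(b) $g\circ h$, *for every $h\in\mathcal R$ that tends to infinity.*

(c) $r\circ g$, *for every nondecreasing unbounded $r\in\mathcal R$.*

(d) *For every $b\in\mathcal R$, the function that equals $0$ where $g(n)\le b(n)$ and equals $g(n)$ elsewhere.*

PROOF. Apply Theorem 4, taking $h$ to be the identity except in (b). For (a) and (b), take $t(x)=x$.

For (c), take $t(x)=\max\{m\mid r(m)\le x\}$. Then $t(x)<g(n)$ implies $x<r(g(n))$.

For (d), take $t(x)=x+\max\{b(m)\mid m\le x\}$. Then $x\ge n$ and $t(x)<g(n)$ imply both $b(n)<g(n)$ and $x<g(n)$. $\square$

Theorem 4 also explains the connection with [FGJ+94]. Given an anomaly bound $g$, take $\mathbf M$ whose anomalies at time $n$ eventually lie below $g(n)$. A learner with oracle $g$ can, on $f[m]$, find the largest $n\le m$ with $g(n)\le m$ and patch $\mathbf M(f[n])$ with the table $f[m]$. For each $f\in\mathcal R$, almost all of the resulting programs compute $f$.

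## 4 Bounds and Covers

We next give a sufficient condition and a necessary condition for being an anomaly bound. Neither mentions learning.

**Definition 6**

(a) A *cover* is a uniformly r.e. sequence $K_0,K_1,\ldots$ of sets of nonempty intervals $[n,x]$ with the following property. For each $j$ and almost all $n$, we have $[n,x]\in K_j$ for every $x\ge n$.

(b) An interval $[n,x]$ is *$g$-long* if $x\ge g(n)$. Given a cover, $L_j(g)$ is the union of the $g$-long intervals in $K_j$.

The sets $L_j(g)$ are cofinite and uniformly r.e. in $g$.

Intuitively, $[n,x]\in K_j$ permits a machine that has seen $n$ values to rely on its $j$-th candidate at the argument $x$. The next construction combines these permissions with Harrington's preference for the least verified program.

**Theorem 7** *Suppose there is a cover such that, for every $\psi\in\mathcal R$, we have $\psi(j)\in L_j(g)$ for only finitely many $j$. Then $g$ is an anomaly bound.*

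PROOF. For $\sigma$ of length $n$, define $\mathbf M(\sigma)$ as follows.

$\varphi_{\mathbf M(\sigma)}(x)$

1. If $x<n$, output $\sigma(x)$ and halt.
2. Search for $i$, $s$ and $k\le n$ such that
   - (i) $\varphi_{i,s}$ extends $\sigma$ and is defined on $[0,x]$;
   - (ii) no $i'<i$ satisfies $\sigma[k]\subseteq\varphi_{i',s}$;
   - (iii) $[n,x]\in K_{\langle i,k\rangle}$.
3. Output $\varphi_i(x)$ for the first triple found.

End

Fix $f\in\mathcal R$ with least program $q$. Choose $k_0$ such that no $\varphi_i$ with $i<q$ extends $f[k_0]$. For almost all $n$ and every $x\ge n$, the choice $i=q$, $k=k_0$, with $s$ large enough, satisfies (i)–(iii) for $\sigma=f[n]$. So almost all conjectures on $f$ compute total functions.

Let $\psi(\langle i,k\rangle)$ be the least $y$ at which $\varphi_{i,T_q(k)}$ is defined and differs from $f$. Let it be $0$ if there is no such $y$. Then $\psi\in\mathcal R$. Choose $n_0\ge k_0$ greater than $\psi(j)$ for each of the finitely many $j$ with $\psi(j)\in L_j(g)$.

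Suppose $n\ge n_0$, and $\mathbf M(f[n])$ outputs a wrong value at $x$, using $i,s,k$. By (i) we have $i\ge q$. Since the value is wrong, $i>q$. Condition (ii), applied to $i'=q$, gives $s<T_q(k)$. So $\varphi_{i,T_q(k)}$ agrees with $f$ below $n$, and is defined and different from $f$ at $x$.

For $j=\langle i,k\rangle$ it follows that $\psi(j)\in[n,x]\in K_j$. Since $\psi(j)\ge n_0$, we have $\psi(j)\notin L_j(g)$. Hence $[n,x]$ is not $g$-long, that is, $x<g(n)$. Thus $g$ is a bound for $\mathbf M$. $\square$

**Theorem 8** *Suppose $g$ is an anomaly bound. Then there is a cover such that, for every computable sequence $a_0<a_1<\cdots$, we have $a_{k+1}\in L_{a_k}(g)$ for only finitely many $k$.*

PROOF. Let $g$ be a bound for $\mathbf M$. Put $[n,x]$ into $K_a$ if $a<n\le x$ and the following holds for every sequence $\sigma\in\{0,\ldots,a\}^a$:

> The program that $\mathbf M$ conjectures on $\sigma$ followed by $n-a$ copies of $a+1$ outputs $a+1$ at more than $x$ arguments $\ge x$.

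This condition is r.e. For each $a$ there are finitely many $\sigma$, and $\sigma$ followed by the constant value $a+1$ is a computable function. Since $\mathbf M$ is general purpose, we have defined a cover.

Given the sequence $(a_k)$, let $f$ equal $0$ below $a_0$ and equal $a_k+1$ on $[a_k,a_{k+1})$. Then $f\in\mathcal R$.

Suppose $a_{k+1}\in[n,x]\in K_{a_k}$. Then $a_k<n\le a_{k+1}$, and $f[n]$ is one of the sequences tested in the definition of $K_{a_k}$. Also $f(z)>a_k+1$ for all $z\ge x$. So $\mathbf M(f[n])$ has more than $x$ anomalies for $f$. If the interval is $g$-long, this is more than $g(n)$ anomalies. Since $n>a_k$, this can happen for only finitely many $k$. $\square$

Two strengthenings of [CCJ01, Theorem 4] follow.

**Corollary 9** *Let $g$ be an anomaly bound, let $b\in\mathcal R$, and let $Z=\{n\mid g(n)\le b(n)\}$. There is no $d\in\mathcal R$ such that $Z$ meets $[m,d(m)]$ for every $m$. In particular, $Z$ has lower density $0$.*

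PROOF. Suppose $d$ exists, and take the cover of Theorem 8. Given $a$, search for $m>a$ and $x\ge d(m)$ such that every $n\in[m,d(m)]$ satisfies $x\ge b(n)$ and $[n,x]\in K_a$. The search ends by the definition of a cover. One of these $n$ is in $Z$, so $x\in L_a(g)$. Also $x>a$. Iterating the map $a\mapsto x$ contradicts Theorem 8.

If $Z$ had positive lower density, a linear function would serve as $d$. $\square$

**Corollary 10** *Every set that computes an anomaly bound is high or computes a DNR function. An r.e. set computes an anomaly bound iff it is high.*

PROOF. Let $g\le_T X$ be an anomaly bound, and take the cover of Theorem 8. Let $\mathcal C_m$ consist of the sets that have no pair of consecutive elements $a<b$ with $a\ge m$ and $b\in L_a(g)$.

These classes are uniformly $\Pi^0_1$ relative to $X$. They are nowhere dense, because each $L_a(g)$ is cofinite. Their union contains every finite set and, by Theorem 8, every infinite computable set. Now apply Theorem 1(c). The second statement follows from Theorem 1(a,d) and Proposition 3. $\square$

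## 5 Small Bounds from Random Sets

We show that the time a random set takes to enter the levels of a null $\Pi^0_2$ class is an anomaly bound. The use of the measures of these levels comes from the argument of Hirschfeldt and Miller for Theorem 1(e).

**Theorem 11** *Every Martin-Löf random set that is not weakly 2-random computes an anomaly bound.*

PROOF. Let $X$ be such a set. Then $X\in\bigcap_n U_n$, where the $U_n$ are uniformly $\Sigma^0_1$ and their intersection is null. Let $U_{n,s}$ be computable clopen approximations that increase to $U_n$. Put
$$V_{n,s}=\begin{cases}\bigcap_{l\le n}U_{l,s},&\text{if }s>n;\\ \emptyset,&\text{otherwise.}\end{cases}$$
These classes increase with $s$ and decrease with $n$. Moreover $\mu(\bigcup_sV_{n,s})$ tends to $0$. Define
$$g(n)=\min\{s\mid X\in V_{n,s}\},\qquad m(j,s)=\min\{l\mid\mu(V_{l,s})\le2^{-j}\}.$$
Then $g\le_T X$. The function $m$ is computable, and $m(j,s)\le s$. For fixed $j$ it is nondecreasing and bounded in $s$. Hence
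$$K_j=\{[n,x]\mid n\le x\text{ and }m(j,n)=m(j,x)\}$$
defines a cover.

Let $W_{j,y}$ be the union of those classes $V_{m(j,y),s}$, $s\in N$, that have measure at most $2^{-j}$. The $W_{j,y}$ are uniformly $\Sigma^0_1$. The union is increasing, so $\mu(W_{j,y})\le2^{-j}$.

Suppose $y\in L_j(g)$, say $y\in[n,x]\in K_j$ with $x\ge g(n)$. Then $m(j,n)$, $m(j,y)$ and $m(j,x)$ have a common value $l\le n$. Therefore
$$X\in V_{n,x}\subseteq V_{l,x}\subseteq W_{j,y}.$$

For $\psi\in\mathcal R$, the sequence $(W_{j,\psi(j)})_j$ is a Solovay test. So $\psi(j)\in L_j(g)$ for only finitely many $j$, and Theorem 7 applies. $\square$

**Corollary 12** *There are a general purpose machine $\mathbf M$ and a bound $g$ for $\mathbf M$ such that*

(a) *$g$ is computable from a superlow set;*

(b) *$g$ equals $0$ on a set of upper density $1$;*

(c) *on every $f\in\mathcal R$, almost all conjectures of $\mathbf M$ compute total functions.*

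PROOF. Let $X$ be superlow and Martin-Löf random, with a computable approximation $(X_s)$. Then
$$\{X\}=\{Y\mid(\forall n)(\exists s>n)\,[\,Y[n]=X_s[n]\,]\}$$
is a null $\Pi^0_2$ class. By Theorem 11, $X$ computes an anomaly bound. That bound is not dominant, since $X$ is not high. By Corollary 5(d), $X$ therefore computes an anomaly bound $g_1$ with infinitely many zeros.

Let $h(n)$ be the least $k$ with $n<k!$, and put $g=g_1\circ h$. If $k\ge2$ and $g_1(k)=0$, then $g$ vanishes on $[(k-1)!,k!)$. This gives (a) and (b). Theorem 4, with $g_2=g_1$ and $t(x)=x$, supplies $\mathbf M$ and gives (c). $\square$

**Corollary 13** *For every general purpose machine $\mathbf M$, there are $f\in\mathcal R$ and an anomaly bound that vanishes at infinitely many $n$ for which $\mathbf M(f[n])$ is not a program for $f$. Thus no machine attains all anomaly bounds.*

PROOF. Form the cover of $\mathbf M$ as in the proof of Theorem 8. Let $a_0=0$. Given $a_k$, let $[n_k,a_{k+1}]$ be the first interval enumerated into $K_{a_k}$. The sequence $(n_k)$ is computable and strictly increasing. For the function $f$ of that proof, every $\mathbf M(f[n_k])$ has an anomaly.

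Take $g$ from Corollary 12, and let $h(n)=\min\{k\mid n\le n_k\}$. By Corollary 5(b), $g\circ h$ is an anomaly bound. Its value at $n_k$ is $g(k)$, which is $0$ infinitely often. $\square$

## 6 Random Sets That Compute No Bound

We now prove the converse of Theorem 11 for non-high sets. To contradict Theorem 8, we must assemble infinitely many successful guesses $(a,b)$ into one computable set, in which each guess is a pair of consecutive elements. Different guesses may overlap, and we do not know which ones succeed.

Following an idea of Bartoszyński [Bar87], made effective by Rupprecht [Rup10], we let each guess offer many alternative intervals. In their setting the intervals fit a partition fixed in advance, and a greedy choice serves every guess. Here all the alternatives of one guess may lie inside a single alternative of another. We will serve only half of the guesses, by weight, and use randomness to show that this suffices.

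For $e\ge1$, an *$e$-chain* is a sequence $c_0<c_1<\cdots<c_r$ with $c_0>e$ and $r=2^{e+2}$. Its *links* are the intervals $[c_l,c_{l+1})$ for $l<r$.

**Lemma 14** *Let $E$ be a finite set of positive integers. Suppose that each $e\in E$ has an $e$-chain and a nonnegative weight. Then there is a set $F\subseteq E$, carrying at least half of the total weight, for which one can choose a link $I_e$ from the chain of each $e\in F$ so that the chosen links are pairwise disjoint.*

PROOF. For each $e\in E$, choose a link $I_e$ of its chain uniformly and independently. Two links meet only if the left endpoint of one lies in the other. A given point lies in at most one link of a chain. So, for $d<e$,
$$\Pr[I_d\cap I_e\ne\emptyset]\le2^{-d-2}+2^{-e-2}\le2^{-d-1}.$$

Let $F$ consist of those $e$ whose link meets no $I_d$ with $d\in E$ and $d<e$. The links of the members of $F$ are pairwise disjoint. Each $e$ belongs to $F$ with probability at least $1-\sum_{d\ge1}2^{-d-1}=1/2$. So the expected weight of $F$ is at least half of the total, and some outcome is as required. $\square$

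**Theorem 15** *A weakly 2-random set that is not high computes no anomaly bound.*

PROOF. Suppose that $X$ is such a set, and that $g=\Gamma^X$ is an anomaly bound for some Turing functional $\Gamma$. Take the cover of Theorem 8. The class $P=\{Y\mid\Gamma^Y\text{ is total}\}$ is $\Pi^0_2$ and contains $X$. For $a<b$ put
$$U(a,b)=\{Y\mid\text{some }[n,x]\in K_a\text{ contains }b\text{ and has }\Gamma^Y(n){\downarrow}\le x\}.$$
These classes are uniformly $\Sigma^0_1$, and they have two further properties.

**(A)** For each $a$, we have $P\subseteq U(a,b)$ for almost all $b$.

To see this, fix $n$ such that $[n,x]\in K_a$ for all $x\ge n$. For $b\ge n$ and $Y\in P$, take $x=\max\{b,\Gamma^Y(n)\}$.

**(B)** An infinite computable set has only finitely many pairs $a<b$ of consecutive elements with $X\in U(a,b)$.

This restates Theorem 8, because $X\in U(a,b)$ iff $b\in L_a(g)$.

For a chain $c=(c_0,\ldots,c_r)$, let $U(c)=\bigcap_{l<r}U(c_l,c_{l+1})$. By (A), for every $e\ge1$ there is an $e$-chain $c$ with $P\subseteq U(c)$. Run the following procedures in parallel, one for each $j\in N$.

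Procedure $j$

For $e=2^j,\ldots,2^{j+1}-1$ in turn:

1. Search for an $e$-chain $c$ and a clopen class $D\subseteq U(c)$ such that $\mu(D)>2^{-j}$ and $D$ is disjoint from all classes previously found by this procedure.
2. If they are found, set $c^e=c$ and $D_e=D$.

End

By compactness, the relation $D\subseteq U(c)$ is r.e. So $e\mapsto(c^e,D_e)$ is partial computable.

**Claim 16** *$X\in D_e$ for infinitely many $e$.*

PROOF. Let $B_j$ be the union of the classes found by Procedure $j$. It is clopen, and it is $\Sigma^0_1$ uniformly in $j$. There are no $2^j$ disjoint classes of measure greater than $2^{-j}$. So the procedure searches forever at some $e$.

Take an $e$-chain $c$ with $P\subseteq U(c)$. The open class $U(c)\setminus B_j$ has measure at most $2^{-j}$, since otherwise a clopen subclass of it would end the search. Hence $\mu(P\setminus B_j)\le2^{-j}$.

For each $j_0$, it follows that $P\setminus\bigcup_{j\ge j_0}B_j$ is a null $\Pi^0_2$ class. Since $X\in P$ is weakly 2-random, $X\in B_j$ for some $j\ge j_0$. $\square$ (Claim 16)

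Let $E(m,s)$ be the set of $e\ge m$ such that $(c^e,D_e)$ is found within $s$ steps and all entries of $c^e$ are below $s$. This is a subset of $[m,s)$, computable from $m$ and $s$. It decreases with $m$ and increases with $s$.

**Claim 17** *There is a computable sequence $m_0<m_1<\cdots$ such that, for infinitely many $k$, we have $X\in D_e$ for some $e\in E(m_k,m_{k+1})$.*

PROOF. Let $w(m)$ be the least $s$ such that $X\in D_e$ for some $e\in E(m,s)$. By Claim 16, $w$ is total. It is nondecreasing and computable from $X$.

Since $X$ is not high, some $p\in\mathcal R$ satisfies $p(m)>w(w(m))$ for infinitely many $m$. We may assume that $p$ is increasing and that $p(m)>m$. Put $m_0=0$ and $m_{k+1}=p(m_k)$.

Suppose $p(m)>w(w(m))$ and $m_k<m\le m_{k+1}$. If $w(m)\le m_{k+1}$, then $w(m_k)\le m_{k+1}$. Otherwise
$$w(m_{k+1})\le w(w(m))<p(m)\le m_{k+2}.$$
Thus $w(m_k)\le m_{k+1}$ for infinitely many $k$, which proves the claim. $\square$ (Claim 17)

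Write $E_k=E(m_k,m_{k+1})$ and $H_k=\bigcup_{e\in E_k}D_e$. The clopen classes $H_k$ form a computable sequence, and $X$ belongs to infinitely many of them. For $e\in E_k$, all entries of $c^e$ lie strictly between $m_k$ and $m_{k+1}$.

We now choose links in stages, by the method of multiplicative weights. Stage $k$ defines a clopen class $G_k$. Let
$$\nu_k(Y)=\mathrm{card}(\{l<k\mid Y\in G_l\}).$$

Stage $k$

1. Partition $H_k$ into the classes $D'_e=D_e\setminus\bigcup\{D_d\mid d\in E_k,\ d<e\}$, for $e\in E_k$.
2. Give $e$ the weight $\int_{D'_e}2^{-\nu_k}\,d\mu$.
3. Find $F_k\subseteq E_k$ and pairwise disjoint links $I_e$ of $c^e$, for $e\in F_k$, as in Lemma 14.
4. Let $G_k=\bigcup_{e\in F_k}D_e$.

End stage $k$

The weights are rational and can be computed exactly. So step 3 is a finite search, and the construction is computable.

**Claim 18** *$X$ belongs to only finitely many $G_k$.*

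PROOF. Let $A$ consist of all the $m_k$, together with the endpoints $a$ and $b$ of all chosen links $[a,b)$. The endpoints chosen at stage $k$ lie strictly between $m_k$ and $m_{k+1}$. So $A$ is infinite and computable. The chosen links are pairwise disjoint, so the two endpoints of each are consecutive in $A$.

If $X\in G_k$, then $X\in D_e\subseteq U(c^e)$ for some $e\in F_k$. Hence $X\in U(a,b)$ for the link $I_e=[a,b)$. Different stages give different links, so the claim follows from (B). $\square$ (Claim 18)

By step 3,
$$\int2^{-\nu_k}d\mu-\int2^{-\nu_{k+1}}d\mu=\frac12\int_{G_k}2^{-\nu_k}d\mu\ \ge\ \frac14\int_{H_k}2^{-\nu_k}d\mu.$$
Summing over $k$, and using $\nu_0=0$, gives
$$\sum_k\int_{H_k}2^{-\nu_k}d\mu\le4.$$

By Claim 18 there is a number $C$ with $\nu_k(X)\le C$ for all $k$. The classes
$$S_k=\{Y\in H_k\mid\nu_k(Y)\le C\}$$
form a computable sequence of clopen classes, and $\sum_k\mu(S_k)\le2^{C+2}$. So they form a Solovay test. By Claim 17, $X$ belongs to infinitely many of them. This contradicts the Martin-Löf randomness of $X$. $\square$ (Theorem 15)

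We can now state the main result.

**Theorem 19** *A Martin-Löf random set computes an anomaly bound iff it is high or is not weakly 2-random.*

PROOF. High sets compute anomaly bounds by Theorem 1(a) and Proposition 3. The remaining cases are Theorems 11 and 15. $\square$

**Corollary 20** *Let $X$ be Martin-Löf random and not high. Then $X$ computes an anomaly bound iff it computes a noncomputable r.e. set. No r.e. set computable from $X$ computes an anomaly bound.*

PROOF. The first statement follows from Theorems 19 and 1(e). No set computable from $X$ is high, so the second follows from Corollary 10. $\square$

## 7 Conclusions

The anomalies of a general purpose learner cannot be bounded by a computable function [CCJ01]. We showed that they cannot be bounded by any function computable from a non-high r.e. set or from a non-high weakly 2-random set. Among r.e. sets and among Martin-Löf random sets these statements are best possible, since every other set in either class computes an anomaly bound.

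In particular, the dominant growth seen in Harrington's machine is not a necessary cost of general purpose learning. A different machine has a bound of superlow degree, and it is eventually free of errors along one set of times of upper density $1$.

We have not characterized the anomaly bounds among all functions, nor their Turing degrees in general. The conditions in Theorems 7 and 8 are close, and it would be interesting to know whether either of them is both necessary and sufficient. We also leave open whether every non-high anomaly bound computes a noncomputable r.e. set.
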